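\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\score}{\mathrm{score}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp limits for local clustering in arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the local Stochastic Blockmodel of Rohe and Qin, a random block of $s$ nodes is joined to an adversarial graph on $n$ nodes by edges of probability at most $p_{out}$. The task is to recover the block from one of its nodes. Their triangle algorithm does so when the ambient graph has bounded average degree and $p_{out}=o(n^{-1/2})$. This paper removes the sparsity assumption and finds the best possible error. For a block of fixed size and $p_{out}=n^{-\alpha}$, with finitely many $\alpha$ excepted, the minimax error converges to the probability that the block has strength (fractional spanning tree packing number) below $1/\alpha$. A local, polynomial time algorithm attains this limit, and its guarantee extends to the degree-corrected model.

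For growing blocks with $s=n^{o(1)}$ and internal degrees much larger than $\log s$, there is a sharp threshold at $sD(p_{in}\|p_{out})=2\log n$, exactly as in an Erd\H{o}s--R\'enyi graph. For example, a clique of size $(2+\epsilon)\log_2 n$ with $p_{out}=1/2$ is identifiable in every ambient graph. Against an adversary who sees the edges leaving the clique, size of order $\sqrt n$ is known to be necessary.
\end{abstract}

\section*{Introduction}

A model for one small community should not have to describe the millions of nodes around it. With this aim, \citet{rq} proposed the local Stochastic Blockmodel. A block $S_*$ of $s$ nodes has internal edges with probability at least $p_{in}$ and outgoing edges with probability at most $p_{out}$. The \emph{ambient graph}, on the other $n$ nodes, is chosen by an adversary who does not see these edges. Their main result (their Theorem 3) assumes that the ambient graph has average degree at most $\lambda$. It shows that \texttt{LocalTrans}, which follows edges that lie in triangles, recovers $S_*$ from any seed in $S_*$, except with probability
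\begin{equation}\label{rqbound}
\tfrac12 s^2(1-p_{in}^2)^{s-2}+O\big(p_{out}^2\,ns(s+\lambda)\big).
\end{equation}

This bound leaves three questions. Does the ambient graph have to be sparse? How large can $p_{out}$ be? What is the smallest possible error? Maximizing the density of a cluster does not answer them, because the adversary can build many sets that are denser than the block.

The first part of this paper treats blocks of fixed size. It (1) shows that \texttt{LocalTrans} on the adjacency matrix cannot pass $p_{out}=n^{-1/2}$; (2) gives a local algorithm that needs no assumption on the ambient graph and, for large enough fixed $s$, tolerates $p_{out}=n^{-\alpha}$ with any given $\alpha>0$; and (3) proves that the limiting error of this algorithm is minimax. The second part extends the guarantee to the degree-corrected model and finds the sharp threshold for growing blocks of size $n^{o(1)}$.

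\subsection{Preliminaries}
The graph is simple and undirected, with node set $V=\{1,\dots,N\}$, $N=n+s$, and adjacency matrix $A$. Throughout, $s\ge2$. For $W\subset V$, let $A[W]$ be the induced subgraph and let $d_W(j)$ be the number of neighbors of $j$ in $W$. Connectedness and components of a set refer to its induced subgraph. The number of edges between disjoint sets $J$ and $U$ is $e(J,U)$. For a partition $\cP$ of a set of nodes, $|\cP|$ is the number of parts and $e(\cP)$ is the number of edges that join different parts. Logarithms are natural, and $D(a\|b)$ is the Kullback--Leibler divergence between Bernoulli$(a)$ and Bernoulli$(b)$.

\begin{definition}
The \textbf{strength} of a graph $F$ is
\[\sigma(F)=\min_{|\cP|\ge2}\frac{e(\cP)}{|\cP|-1},\]
where $\cP$ ranges over partitions of the nodes of $F$.
\end{definition}

This is a classical quantity \citep{cunningham}. Its integer part is the largest number of edge-disjoint spanning trees in $F$ \citep{nw,tutte}. Adding edges cannot decrease it. If every cut has at least $\kappa\ge1$ edges, then $e(\cP)\ge\kappa|\cP|/2$, and so $\sigma(F)>\kappa/2$. In particular, $\sigma(F)>1$ exactly when $F$ is 2-edge-connected. A clique on $s$ nodes has strength $s/2$. Write $\sigma_*$ for the strength of an Erd\H{o}s--R\'enyi graph $G(s,p_{in})$.

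\subsection{Statistical models for a single block}
The next definition contains both models of \citet{rq}. For $j\in S_*^c$, let $d_j^*$ be the degree of $j$ in the ambient graph $A[S_*^c]$.

\begin{definition}\label{model}
Let $g$ be a positive nondecreasing function and let $|S_*|=s$. The matrix $A$ follows the \textbf{local model with envelope $g$} if $A[S_*^c]$ is any fixed graph, the remaining edges are independent, and
\begin{enumerate}
\item $P(A_{ij}=1)\ge p_{in}$ for distinct $i,j\in S_*$,
\item $P(A_{ij}=1)\le g(d_j^*)$ for $i\in S_*$ and $j\in S_*^c$.
\end{enumerate}
The case $g\equiv p_{out}$ is the \textbf{local Stochastic Blockmodel}.
\end{definition}

A random ambient graph that is independent of the other edges is covered by conditioning. For $0<p_{out}<p_{in}\le1$, define the minimax error
\[R=\inf_{\hat S}\ \sup\ P\big(\hat S(A,v)\ne S_*\big).\]
The supremum is over local Stochastic Blockmodels and seeds $v\in S_*$. The estimator may know $n,s,p_{in}$ and $p_{out}$. For $\lambda\ge1$, define $R_\lambda$ in the same way, under the constraint
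\begin{equation}\label{sparse}
\sum_{i,j\in S_*^c}A_{ij}\le n\lambda .
\end{equation}
Thus $R=R_\infty$.

\subsection{Previous research}
Besides \citet{rq}, three lines of work are close to this paper.
\begin{enumerate}
\item \emph{Local algorithms.} \citet{hfm} study $\ell_1$-regularized PageRank under essentially the same model. Their exact recovery theorem takes $p_{out}=c/n$, a seed with no neighbor outside the block, and a lower bound on the degrees of the block's neighbors. \citet{gd} recover small communities with a common neighbor rule when the whole graph follows a planted partition model.
\item \emph{Erd\H{o}s--R\'enyi ambient graphs.} \citet{cx} find the limits for recovering a block up to constants. \citet{hwx} find the sharp constants when the likelihood ratios are bounded. For general planted subgraphs, \citet{mnssz}, \citet{lprz} and \citet{huleihel} give thresholds in terms of subgraph densities. All of these results use the randomness of the ambient graph.
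\item \emph{Adaptive adversaries.} In the semi-random model of \citet{fk}, the ambient graph may depend on the edges leaving the block. For $p_{in}=1$ and $p_{out}=1/2$, \citet{steinhardt} shows that recovery from a random seed is possible if $s\gg\sqrt{n\log n}$ and impossible if $s=o(\sqrt n)$. \citet{bks} and \citet{bbks} give efficient algorithms that approach this scale. The former also remark that the model is algorithmically easier without adaptivity.
\end{enumerate}
To our knowledge, the statistical limits against an arbitrary non-adaptive ambient graph were not previously known.

Several ingredients below are borrowed. Withholding nodes to gain independence appears in \citet{ck} and \citet{hwx}. Applying Markov's inequality to a likelihood ratio that was fitted on separate data is the basis of universal inference \citep{wrb}. The lower bound uses a second moment count of rooted extensions, as in \citet{spencer}. The new step is a recursion that withholds parts of a candidate cluster and normalizes at every level. It replaces the union bound over candidates, which is not available in an adversarial graph.

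\section{Triangles in sparse ambient graphs}\label{sec:tri}

\texttt{LocalTrans}$(A,v,cut)$ returns the nodes that can be reached from $v$ along edges lying in at least $cut$ triangles. Bound \eqref{rqbound} is for $cut=1$, and it requires $p_{out}=o(n^{-1/2})$. The next proposition shows that no other value of $cut$ improves this exponent.

\begin{prop}\label{barrier}
Fix $s$ and let $p_{in}=1$. Suppose that $p_{out}\to0$ and $p_{out}\sqrt n\to\infty$. There is a local Stochastic Blockmodel satisfying \eqref{sparse} with $\lambda=1$ such that, for $v\in S_*$ and with probability tending to one, $\texttt{LocalTrans}(A,v,cut)\ne S_*$ for every value of $cut$.
\end{prop}

\begin{proof}
Let $Q\subset S_*^c$ be a clique on $m=\lfloor\sqrt n\rfloor$ nodes. Join each pair in $S_*\times Q$ with probability $p_{out}$, and leave the other ambient nodes isolated. With probability tending to one, $v$ has $(1+o(1))mp_{out}\to\infty$ neighbors in $Q$, of which only $o(mp_{out})$ have a second neighbor in $S_*$. Then each edge from $v$ to $Q$ lies in more triangles than any edge from $v$ into $S_*$. So the output either equals $\{v\}$ or meets $Q$.
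\end{proof}

\textbf{Remark:} Part (2) of Theorem 3 in \citet{rq} asserts that $cut=2$ tolerates $p_{out}=o(n^{-1/3})$. Proposition \ref{barrier}, with $s\ge4$, shows that this needs more than \eqref{sparse}. The proof there counts $O(n\lambda^2)$ ambient two-stars, a bound that \eqref{sparse} does not imply. Bound \eqref{rqbound} is not affected.

\section{Local ( algorithm + upper bound + lower bound )}\label{sec:local}

This section defines the algorithm, bounds its error in terms of the strength of the block, and shows that no estimator has a smaller limiting error.

\subsection{Local clustering with withheld nodes}
To test a candidate cluster $T$, split it into two sets $J$ and $U$. Delete $J$ from the graph, and use what remains to spread a bounded total weight over all plausible values of $U$. Then restore $J$, and reward $U$ for each of its edges to $J$. If $J\subset S_*$ and $U\subset S_*^c$, these edges are rare and independent of the weights, so no such $U$ is likely to finish with a large weight. The candidate is accepted only if every split gives a large value. The weights themselves come from the same test, applied to smaller sets.

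Fix the envelope $g$ and an upper bound $k$ on the block size. For $j\in W\subset V$, define the reward
\[x_W(j)=\max\left\{1,\ \frac{1}{k\,g(d_W(j))}\right\}.\]
For disjoint nonempty $J,U\subset W$ with $|J|+|U|\le k$, and for connected $T\subset W$ with $|T|\le k$, define
\begin{align}
\psi_W(J,U)&=\prod_{j\in U}x_{W\setminus J}(j)^{e(J,\{j\})}\prod_{C\text{ component of }U}\mu_{W\setminus J}(C),\label{psi}\\
\score_W(T)&=\min_{\emptyset\ne J\subsetneq T}\psi_W(J,T\setminus J),\qquad \phi_W(T)=\min\{1,\score_W(T)\},\label{phi}\\
\mu_W(T)&=\frac{\phi_W(T)}{kN\max\{1,Z_W(T)\}},\qquad Z_W(T)=\sum_{T'}\phi_W(T').\label{mu}
\end{align}
The last sum is over the connected sets $T'\subset W$ that have size $|T|$ and contain the smallest-numbered node of $T$. A single node has score $\infty$. Weights of sets of size $t$ use only weights of smaller sets, so the recursion is well defined. Every quantity with subscript $W$ depends on the graph only through $A[W]$.

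\begin{algorithm}
\caption{LocalHoldout($A,v,cut$)}
\begin{algorithmic}
\STATE 1. List the connected sets $T$ with $v\in T$ and $|T|\le k$.
\STATE 2. Compute $\score_V(T)$ for each of them by \eqref{psi}--\eqref{mu}.
\STATE 3. Return the union of those with $\score_V(T)\ge cut$.
\end{algorithmic}
\end{algorithm}

The algorithm does not use $s$, $p_{in}$ or $\lambda$. It is local, and for fixed $k$ it runs in polynomial time on every graph.

\begin{prop}
\texttt{LocalHoldout} reads only the adjacency lists of nodes within distance $\binom k2$ of $v$. If these nodes have degree at most $\Delta$, where $\Delta\ge1$, it uses $O_k(\Delta^{k^2})$ arithmetic operations.
\end{prop}

\begin{proof}
Each level of the recursion lists connected sets through a node of a set from the previous level, and the sizes strictly decrease. A connected set of size $t$ has diameter at most $t-1$, and a node lies in $O_k(\Delta^{t-1})$ such sets. The sum of $t-1$ over the levels is at most $\binom k2$. Apart from recursive calls, each set costs $O_k(\Delta)$ operations.
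\end{proof}

\subsection{Local inference}
The main theorem makes no assumption on the ambient graph.

\begin{theorem}\label{upper}
Let $A$ follow the local model with envelope $g$, with $s\le k$. Let $cut\ge1$ and $r>0$, and let $\Delta\ge0$ be an integer. Then $\texttt{LocalHoldout}(A,v,cut)=S_*$ for all $v\in S_*$, except with probability at most
\[P(\sigma_*<r)+4^{k+1}\left(\frac1{cut}+cut\cdot kN\big(k\,g(\Delta)\big)^r\right)+P\Big(\max_{i\in S_*}d_V(i)>\Delta\Big).\]
In particular, under the local Stochastic Blockmodel the error probability is at most
\begin{equation}\label{newbound}
P(\sigma_*<r)+4^{k+1}\left(\frac1{cut}+cut\cdot kN(k\,p_{out})^r\right).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:local}.

To compare \eqref{newbound} with \eqref{rqbound}, recall that a graph of strength below $r$ has a cut with fewer than $2r$ edges. So
\begin{equation}\label{tail}
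P(\sigma_*<r)\le\sum_{j=1}^{\lfloor s/2\rfloor}\binom sj P\big(\mathrm{Binomial}(j(s-j),p_{in})<2r\big).
\end{equation}
For fixed $r$ and $p_{in}\in(0,1)$, the right side is $(1-p_{in})^{s+o(s)}$ as $s$ grows. Thus Theorem \ref{upper} drops the sparsity assumption, relaxes $p_{out}=o(n^{-1/2})$ to $p_{out}=o(n^{-1/r})$ for any fixed $r$, and lowers the base of the exponential term from $1-p_{in}^2$ to $1-p_{in}$. For example, take $s=30$, $p_{in}=1/2$ and $p_{out}=o(n^{-1/2})$, and let $cut$ grow slowly. As $n\to\infty$, bound \eqref{rqbound} stays above $0.14$, while \eqref{newbound} falls below $0.00023$.

\subsection{The minimax error}
The next theorem shows that the strength is the right quantity for every estimator.

\begin{theorem}\label{minimax}
There is a constant $C_s$, depending only on $s$, with the following property. For $0<p_{out}<p_{in}\le1$, $r>0$, $\lambda\in[1,\infty]$ and $n_\lambda=\min\{n,\sqrt{n\lambda/p_{out}}\}$,
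\[P(\sigma_*\le r)-\frac{C_s}{n_\lambda\,p_{out}^r}\ \le\ R_\lambda\ \le\ P(\sigma_*<r)+C_s\sqrt{n\,p_{out}^r}.\]
\end{theorem}

Appendix \ref{app:local} contains the proof. In the lower bound, the ambient graph is itself a Stochastic Blockmodel with many small blocks. If $S_*$ has a weak partition, then its parts can be exchanged for ambient blocks without lowering the likelihood.

Graphs on $s$ nodes have finitely many possible strengths. Taking $r$ just above and just below $1/\alpha$ therefore gives the exact limit.

\begin{corollary}\label{limit}
Fix $s$ and $p_{in}>0$, and let $p_{out}=n^{-\alpha+o(1)}$ with $\alpha>0$. If $1/\alpha$ is not the strength of a graph on $s$ nodes, then
\[R\longrightarrow P(\sigma_*<1/\alpha).\]
\texttt{LocalHoldout} attains this limit with $cut=\log n$ and any fixed $k\ge s$. The same statements hold for $R_\lambda$ if $\lambda\ge\max\{1,np_{out}\}$.
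\end{corollary}

When $p_{in}=1$, the strength is $s/2$, and Theorem \ref{minimax} locates the transition up to a constant factor in $p_{out}$. That is, $R\to0$ if $p_{out}\ll n^{-2/s}$ and $R\to1$ if $p_{out}\gg n^{-2/s}$.

\section{The degree-corrected model}\label{sec:dc}

The local degree-corrected Stochastic Blockmodel replaces condition (2) of Definition \ref{model} with $P(A_{ij}=1)\le d_j^*/n$. Theorem 4 of \citet{rq} applies \texttt{LocalTrans} to a Laplacian with regularization constant $\tau$. Its error bound again contains $\frac12s^2(1-p_{in}^2)^{s-2}$. For its remainder to vanish it needs $(2\lambda+\tau)^3/\tau\le n^{1/3}$, which forces $\lambda<n^{1/6}$. Theorem \ref{upper} allows $\lambda$ to be any power of $n$ below the first.

\begin{corollary}\label{dc}
Fix $s\le k$, $p_{in}$ and $\alpha\in(0,1]$. Let $A$ follow the local degree-corrected Stochastic Blockmodel, and let \eqref{sparse} hold with $\lambda\le n^{1-\alpha+o(1)}$. With $g(d)=(d+1)/n$ and $cut=\log n$, \texttt{LocalHoldout} returns $S_*$ from every seed in $S_*$ with probability at least
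\[P(\sigma_*>1/\alpha)-o(1).\]
\end{corollary}

\begin{proof}
A sum of independent Bernoulli variables with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$, by the Chernoff bound. Each node of $S_*$ has at most $\lambda$ ambient neighbors in expectation. So with $\Delta=s+\lceil6\lambda+\log_2n\rceil$, the last term in Theorem \ref{upper} is at most $s/n$, and $g(\Delta)\le n^{-\alpha+o(1)}$. Take $r$ just above $1/\alpha$.
\end{proof}

For bounded $\lambda$, the limiting error is thus at most the probability that $G(s,p_{in})$ is not 2-edge-connected.

\section{Growing blocks}\label{sec:grow}

The constants in Theorem \ref{upper} are exponential in the block size. A modified recursion, defined in Appendix \ref{app:grow}, avoids this loss. It uses the value of $s$, and it is neither local nor efficient.

\begin{theorem}\label{growing}
Let $\eta\in(0,1)$ and $\theta\in(p_{out},p_{in})$. If
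\[(s-1)\,D(\theta\|p_{out})\ge\frac{2\log N}{1-\eta}+\frac{32\log s}{\eta}\qquad\text{and}\qquad s\,D(\theta\|p_{in})\ge4\log s,\]
then $R\le3/s$.
\end{theorem}

The constant $2$ in this theorem is sharp.

\begin{corollary}\label{sharp}
Suppose that $s\to\infty$, $s=n^{o(1)}$ and $sp_{in}/\log s\to\infty$. Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $sD(p_{in}\|p_{out})\ge(2+\epsilon)\log n$, then $R\to0$.
\item If $sD(p_{in}\|p_{out})\le(2-\epsilon)\log n$, then $R\to1$.
\end{enumerate}
\end{corollary}

Both proofs are in Appendix \ref{app:grow}. Part (2) is the usual Erd\H{o}s--R\'enyi converse \citep[cf.][]{hwx}, adapted to allow a seed. Part (1) says that an arbitrary ambient graph does not move this threshold. For $p_{in}=1$ and $p_{out}=1/2$, the threshold is $s=2\log_2n$. In view of the lower bound of \citet{steinhardt}, adaptive and non-adaptive adversaries are exponentially far apart.

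\section{Discussion}

Recovery of a small block does not need a sparse ambient graph. It is enough that the ambient graph is chosen without sight of the edges that touch the block. For fixed $s$, the boundary is then $\sigma(A[S_*])\log(1/p_{out})=\log n$.

Some questions remain. First, when $\lambda$ is much smaller than $np_{out}$, sparsity can help. For instance, with $s=3$, $p_{in}=1$ and bounded $\lambda$, bound \eqref{rqbound} reaches $p_{out}=o(n^{-1/2})$, while the unconstrained threshold is $n^{-2/3}$. Since $n_\lambda\ge\sqrt n$, Theorem \ref{minimax} shows that sparsity can at most halve the required strength, but it does not give the exact limit in this range. Second, Theorem \ref{growing} applies to blocks of polynomial size, but we do not claim that its constants are sharp there. Third, the running time and the remainder in Theorem \ref{upper} grow quickly with $k$. A practical algorithm with the same limiting error would be valuable.

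\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

In both appendices, write $S=S_*$, $p=p_{in}$ and $q=p_{out}$.

\subsection{Proof of Theorem \ref{upper}}
One random variable controls both kinds of error. Define
\[X=\sum_{\emptyset\ne J\subset Y\subset S}\ \ \sum_{\substack{U\subset S^c\\1\le|U|\le k-|J|}}\psi_{S^c\cup Y}(J,U),\]
where the outer sum is over pairs $(J,Y)$ and the inclusions need not be strict.

\begin{lemma}\label{mean}
$E(X\mid A[S])\le2\cdot4^k$.
\end{lemma}

\begin{proof}
Fix any $W$. Connected sets with the same size and the same smallest node share one normalizer $Z_W$, and each of them appears in it. So their weights $\mu_W$ sum to at most $1/(kN)$. Hence $\sum_C\mu_W(C)\le1$, where $C$ ranges over connected sets of size at most $k$. A set is determined by its components, so for every graph
\begin{equation}\label{mass}
\sum_{\substack{U\subset W\\1\le|U|\le k}}\ \prod_{C\text{ component of }U}\mu_W(C)\le\prod_C\big(1+\mu_W(C)\big)-1\le e-1<2.
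\end{equation}

Now fix $\emptyset\ne J\subset Y\subset S$ and put $W=S^c\cup Y$. Condition on $A[S]$ and on all edges that do not touch $J$. This fixes $\mu_{W\setminus J}$ and $x_{W\setminus J}$, and it does not change the law of the edges between $J$ and $S^c$. For $i\in J$ and $j\in S^c$, we have $d_{W\setminus J}(j)\ge d_j^*$, so
\[E\,x_{W\setminus J}(j)^{A_{ij}}\le1+\frac{g(d_j^*)}{k\,g(d_{W\setminus J}(j))}\le1+\frac1k.\]
Since $|J||U|\le k^2/4$, the first product in \eqref{psi} has conditional mean at most $e^{k/4}$. By \eqref{mass}, the inner sum in $X$ has conditional mean at most $2e^{k/4}$. There are at most $3^k$ pairs $(J,Y)$, and $3e^{1/4}<4$.
\end{proof}

\begin{lemma}\label{true}
Let $x\ge1$ satisfy $x\le x_V(j)$ for all $j\in S$. Put $B=kN(1+X)$ and $\sigma=\sigma(A[S])$. If $x^\sigma\ge B$, then $S$ is connected and $\score_V(S)\ge x^\sigma/B$.
\end{lemma}

\begin{proof}
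Let $Y\subset S$ and $W=S^c\cup Y$, and let $C$ be a component of $Y$. Consider a set $T'$ in the sum $Z_W(C)$. If $T'\subset Y$, then $T'=C$, because $T'$ is connected, meets $C$, and has size $|C|$. Otherwise $\phi_W(T')\le\psi_W(T'\cap Y,T'\setminus Y)$. This is a term of $X$, and different sets $T'$ give different terms. So $Z_W(C)\le1+X$, and
\begin{equation}\label{norm}
\mu_W(C)\ge\phi_W(C)/B.
\end{equation}

We claim that for every $Y\subset S$ and every nonempty union $U$ of components of $Y$, some partition $\cP$ of $U$ satisfies
\begin{equation}\label{claim}
\prod_{C\text{ component of }U}\mu_{S^c\cup Y}(C)\ge x^{e(\cP)}B^{-|\cP|}.
\end{equation}
Use induction on $|U|$, for all $Y$ at once. If $U$ has several components, combine their partitions; no edge joins two components. Suppose that $U$ is a single component, and put $W=S^c\cup Y$. If $\phi_W(U)=1$, as holds for a single node, then \eqref{norm} gives \eqref{claim} with $\cP=\{U\}$. Otherwise $\phi_W(U)=\psi_W(J,U\setminus J)$ for some $\emptyset\ne J\subsetneq U$. The set $U\setminus J$ is a union of components of $Y\setminus J$, so the induction hypothesis gives it a partition $\cP'$. Deleting nodes cannot raise a degree, so $x_{W\setminus J}(j)\ge x$ for $j\in U\setminus J$. By \eqref{norm},
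\[\mu_W(U)\ge x^{e(J,U\setminus J)+e(\cP')}B^{-|\cP'|-1}.\]
This is \eqref{claim} with $\cP=\cP'\cup\{J\}$.

Since $x^\sigma\ge B>1$, the strength is positive and $S$ is connected. For $\emptyset\ne J\subsetneq S$, apply \eqref{claim} with $U=Y=S\setminus J$ and add $J$ as a part. This gives a partition $\cP$ of $S$ with $|\cP|\ge2$ and
\[\psi_V(J,S\setminus J)\ge x^{e(\cP)}B^{-(|\cP|-1)}\ge(x^\sigma/B)^{|\cP|-1}\ge x^\sigma/B.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $x=\max\{1,1/(kg(\Delta))\}$, and suppose that the following four events hold:
\[\sigma(A[S])\ge r,\qquad\max_{i\in S}d_V(i)\le\Delta,\qquad X<cut,\qquad cut\cdot kN(1+X)\le x^r.\]
Any connected $T$ with $|T|\le k$ that meets both $S$ and $S^c$ has
\[\score_V(T)\le\psi_V(T\cap S,T\setminus S)\le X<cut.\]
So from every seed in $S$, the output is contained in $S$. By Lemma \ref{true}, $S$ is connected and $\score_V(S)\ge cut$. So the output equals $S$.

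Strength is monotone in the edges, so the first event fails with probability at most $P(\sigma_*<r)$. By Lemma \ref{mean} and Markov's inequality, the third fails with probability at most $2\cdot4^k/cut$, and the fourth with probability at most $(1+2\cdot4^k)\,cut\cdot kNx^{-r}$. Finally, $x^{-r}\le(kg(\Delta))^r$. For \eqref{newbound}, take $\Delta=N$.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

\begin{proof}
\textbf{Upper bound:} If $r>s/2$, then $P(\sigma_*<r)=1$. Otherwise $\delta=sN(sq)^r$ is at most $nq^r$ times a constant that depends only on $s$. If $\delta>1$, the bound is trivial for large $C_s$. If $\delta\le1$, apply \eqref{newbound} with $k=s$ and $cut=\delta^{-1/2}$.

\textbf{The prior for the lower bound:} Put
\[n'=\lfloor n_\lambda/(12s)\rfloor,\qquad h=\lfloor n'/s^3\rfloor,\qquad z=hq^r.\]
Then $n_\lambda q^r\le12s^4(z+1)$. So we may assume $z\ge1$, and it suffices to prove that $R_\lambda\ge P(\sigma_*\le r)-O_s(1/z)$.

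Fix a set $V'$ of $n'+s$ nodes that contains the seed $v$, and leave all other nodes isolated. Draw $\Pi$ uniformly from the partitions of $V'$ with the following classes: the class $S=S(\Pi)$ of $v$, which has size $s$; exactly $sh$ classes of each size $2,\dots,s-1$; and singletons. Since $sh\binom s2\le n'$, such partitions exist and have at least $sh$ singletons. Given $\Pi$, join the pairs in $V'$ independently, with probability $p$ within a class and $q$ between classes.

Given $\Pi$ and $A[S^c]$, this is a local Stochastic Blockmodel. The expected number of ambient edges is at most $n'(s+n'q)/2\le n\lambda/12$. By the Chernoff bound, \eqref{sparse} fails with probability at most $2^{-n/2}\le2/z$. It therefore suffices to show that, under this prior, every deterministic estimator satisfies
\begin{equation}\label{goal}
P\big(\hat S=S,\ \sigma(A[S])\le r\big)\le(2s^s+2^{s+2})/z.
\end{equation}

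\textbf{Swaps:} Take a partition $J_0,\dots,J_m$ of $S$ with $v\in J_0$ and $m\ge1$, and distinct classes $C_1,\dots,C_m$ of $\Pi$ with $|C_i|=|J_i|$. Replace the classes $S,C_1,\dots,C_m$ with
\[T=J_0\cup C_1\cup\dots\cup C_m,\quad J_1,\ \dots,\ J_m.\]
Call the result $\Pi'$ a \emph{swap} of $\Pi$. It has the same prior probability as $\Pi$. Let $\nu(A,\Pi)$ be the number of swaps $\Pi'$ with $P(A\mid\Pi')\ge P(A\mid\Pi)$.

Given $\Pi'$ and the set $S$, the partition $\Pi$ is determined by how it divides $T\setminus S$. There are at most $s^s$ choices. Hence
\begin{equation}\label{swap}
P(\hat S=S,\ \nu\ge z/2)\le\frac2z\sum_A\ \sum_{\Pi:\,S(\Pi)=\hat S(A,v)}\ \sum_{\Pi'\text{ swap of }\Pi}P(A,\Pi')\le\frac{2s^s}z.
\end{equation}

\textbf{Number of swaps:} Condition on $\Pi$ and $A[S]$, and suppose that $\sigma=\sigma(A[S])\le r$. Choose a partition $\cP=\{J_0,\dots,J_m\}$ of $S$ with $v\in J_0$, $m\ge1$ and $e(\cP)=\sigma m$. For $I\subset\{1,\dots,m\}$, let $e_I$ count the edges between different parts with indices in $I\cup\{0\}$. Merging these parts leaves $m-|I|+1$ parts, so $\sigma m-e_I\ge\sigma(m-|I|)$. That is,
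\begin{equation}\label{balanced}
e_I\le\sigma|I|.
\end{equation}

Choose $m$ disjoint pools of $h$ ambient classes each, where the classes in pool $i$ have size $|J_i|$. Fix a bijection from $J_i$ to each class in pool $i$. A tuple $(C_1,\dots,C_m)$, with one class from each pool, then defines a bijection from $S$ to $T$ that fixes $J_0$. Call the tuple \emph{good} if this bijection maps every edge counted by $e(\cP)$ to an edge. Let $M$ be the number of good tuples.

The swap given by a good tuple has the same number of within-class pairs as $\Pi$, and at least as many within-class edges. Since $p>q$, its likelihood is at least that of $\Pi$. (If $p=1$, all within-class pairs are edges under both partitions, and the likelihoods are equal.) Different tuples give different sets $T$. So $\nu\ge M$.

The pairs required by a tuple join different classes of $\Pi$, so they are independent edges of probability $q$. Thus $EM=(hq^\sigma)^m\ge z$. At most $h^{2m-|I|}$ ordered pairs of tuples agree exactly on the index set $I$, and two such tuples share $e_I$ required pairs. By \eqref{balanced},
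\[\frac{\mathrm{Var}(M)}{(EM)^2}\le\sum_{I\ne\emptyset}h^{-|I|}q^{-e_I}\le\sum_{I\ne\emptyset}(hq^\sigma)^{-|I|}\le\frac{2^s}z.\]
Chebyshev's inequality bounds the conditional probability of $\nu<z/2$ by $2^{s+2}/z$. With \eqref{swap}, this proves \eqref{goal}.
\end{proof}

\section{Proofs for Section \ref{sec:grow}}\label{app:grow}

\subsection{Proof of Theorem \ref{growing}}

\begin{proof}
\textbf{The estimator:} In this proof, $\psi,\phi,Z,\mu$ and the score are redefined. The main change is that the normalizer fixes more nodes as the recursion gets deeper. Put
\[L(J,U)=\prod_{i\in J,\,j\in U}\Big(\frac\theta q\Big)^{A_{ij}}\Big(\frac{1-\theta}{1-q}\Big)^{1-A_{ij}},\qquad w(j)=\frac1{s\binom sj},\qquad b(u)=\min\{u,\lceil\eta(s-u)\rceil\}.\]
Note that $\sum_{\emptyset\ne J\subset S}w(|J|)=1$. For $T\subset W$ with $1\le|T|\le s-1$, connected or not, define recursively
\begin{align*}
\psi_W(J,U)&=w(|J|)\,L(J,U)\,\mu_{W\setminus J}(U),\\
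\phi_W(T)&=\min\big(\{1\}\cup\{\psi_W(J,T\setminus J):J\subsetneq T,\ |J|\ge b(|T|)\}\big),\\
\mu_W(T)&=\frac{\phi_W(T)}{N^{b(|T|)}\max\{1,Z_W(T)\}},\qquad Z_W(T)=\sum_{T'}\phi_W(T').
\end{align*}
The last sum is over the sets $T'\subset W$ of size $|T|$ that contain the $b(|T|)$ smallest nodes of $T$. Grouping the sets of size $u$ by their $b(u)$ smallest nodes shows that
\begin{equation}\label{mass2}
\sum_{|T|=u}\mu_W(T)\le1.
\end{equation}
The estimator returns a set $T\ni v$ of size $s$ that maximizes
\[\score(T)=\min_{\emptyset\ne J\subsetneq T}\psi_V(J,T\setminus J).\]

\textbf{Two good events:} For $\emptyset\ne Y\subset S$, let
\[X(Y)=\sum_{\emptyset\ne J\subsetneq Y}\ \sum_{\substack{U\subset S^c\\|U|=|Y|-|J|}}\psi_{S^c\cup Y}(J,U).\]
Since $\theta>q$, each factor of $L(J,U)$ here has mean at most one. These factors are independent of each other and of $\mu_{(S^c\cup Y)\setminus J}$. By \eqref{mass2}, $EX(Y)\le\sum_Jw(|J|)\le1$. So, with probability at least $1-1/s$, we have $\sum_Yw(|Y|)X(Y)\le s$, and therefore
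\begin{equation}\label{good1}
X(Y)\le s^2\binom s{|Y|}\quad\text{for all }\emptyset\ne Y\subset S.
\end{equation}
The second event is
\begin{equation}\label{good2}
e(J,S\setminus J)\ge\theta|J|(s-|J|)\quad\text{for all }J\subset S.
\end{equation}
By the Chernoff bound, it fails with probability at most
\[\sum_{1\le j\le s/2}s^je^{-j(s-j)D(\theta\|p)}\le\sum_{j\ge1}s^{-j}\le2/s.\]
Assume both events. Any $T\ne S$ of size $s$ that contains $v$ has
\[\score(T)\le\psi_V(T\cap S,T\setminus S)\le X(S)\le s^2.\]
It remains to show that $\score(S)>s^2$.

\textbf{Unrolling the recursion:} Let $\emptyset\ne Y\subsetneq S$, $u=|Y|$ and $W=S^c\cup Y$. Each $T'\ne Y$ in the sum $Z_W(Y)$ has $b(u)\le|T'\cap Y|<u$. So $\phi_W(T')\le\psi_W(T'\cap Y,T'\setminus Y)$, which is a term of $X(Y)$. By \eqref{good1} and the inequality $\min\{u,s-u\}\le b(u)/\eta$,
\[Z_W(Y)\le1+X(Y)\le s^3\binom su\le s^{(3+1/\eta)b(u)}.\]
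Thus $\mu_W(Y)\ge\phi_W(Y)\,(Ns^{3+1/\eta})^{-b(u)}$.

Let $J_0$ attain the minimum in $\score(S)$, and put $Y_1=S\setminus J_0$. Given $Y_i$, if $\phi_{S^c\cup Y_i}(Y_i)=1$, set $J_i=Y_i$ and stop. Otherwise let $J_i$ attain the minimum that defines this value, and put $Y_{i+1}=Y_i\setminus J_i$. The result is a partition $J_0,\dots,J_m$ of $S$ with $m\ge1$. Put $b_0=0$ and $b_i=b(|Y_i|)$ for $i\ge1$. Then $b_i\le|J_i|$ and, since $w\le1$,
\begin{equation}\label{unroll}
\score(S)\ge\prod_{i<i'}L(J_i,J_{i'})\ \prod_{i=0}^m w(|J_i|)\,(Ns^{3+1/\eta})^{-b_i}.
\end{equation}

\textbf{The contribution of each part:} Put $a_i=\min\{|J_i|,s-|J_i|\}\ge1$ and $y_i=a_i(s-a_i)$. There are $\frac12\sum_iy_i$ pairs that join different parts. Summing \eqref{good2} over the parts shows that at least a fraction $\theta$ of them are edges. So the first product in \eqref{unroll} is at least $\exp\big(\frac12D(\theta\|q)\sum_iy_i\big)$. Also $w(|J_i|)\ge s^{-2a_i}$.

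For $i\ge1$, we have $b_i\le s-|Y_i|\le s-|J_i|$, so $b_i\le a_i\le s/2$. Moreover $b_i\le\eta(s-1)+1$. Hence, for all $i$,
\[y_i\ge b_i(s-b_i)\ge b_i(1-\eta)(s-1)\qquad\text{and}\qquad y_i\ge a_is/2.\]
The first hypothesis of the theorem now gives
\[\tfrac12D(\theta\|q)\,y_i\ge b_i\log N+(8/\eta)\,a_i\log s.\]
Substituting into \eqref{unroll},
\[\log\score(S)\ge\sum_{i=0}^m\Big(\frac8\eta-2-3-\frac1\eta\Big)a_i\log s\ge2(m+1)\log s\ge4\log s.\qedhere\]
\end{proof}

\subsection{Proof of Corollary \ref{sharp}}

\begin{proof}
\textbf{Part (1):} Let $\theta=(1-\gamma)p+\gamma q$ for a small constant $\gamma>0$. By Taylor's formula,
\[D(a\|b)=\int_b^a\frac{a-t}{t(1-t)}\,dt.\]
On $(q,p)$, the functions $(\theta-t)_+/(p-t)$ and $(p-t)/(t(1-t))$ are both nonincreasing. The first has average $1-\gamma+\gamma\log\gamma$. Chebyshev's integral inequality gives
\[D(\theta\|q)\ge(1-\gamma+\gamma\log\gamma)\,D(p\|q).\]
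Since $s\to\infty$ and $\log s=o(\log n)$, the first hypothesis of Theorem \ref{growing} holds for large $n$ when $\gamma$ and $\eta$ are small enough constants.

The same formula gives $D(\theta\|p)\ge\gamma^2(p-q)^2/(2p(1-q))$. If $p\ge2q$, this is at least $\gamma^2p/8$. If $p<2q$, it is at least $\gamma^2D(p\|q)/4$, because $D(p\|q)\le(p-q)^2/(q(1-q))$. In either case $sD(\theta\|p)/\log s\to\infty$. So $R\le3/s\to0$.

\textbf{Part (2):} Draw $S$ uniformly from the sets of size $s$ that contain $v$. Join pairs independently, with probability $p$ inside $S$ and $q$ elsewhere. Let $\Lambda_S$ be the likelihood ratio of this law, given $S$, with respect to $G(N,q)$. For any estimator and any $y>0$, a change of measure gives
\[P(\hat S=S)\le P(\Lambda_S>y)+y\Big/\binom{N-1}{s-1}.\]
Take $\log y=(1-\epsilon/4)(s-1)\log n$. The second term tends to zero, since $\binom{N-1}{s-1}\ge(n/s)^{s-1}$.

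Write $D=D(p\|q)$. The variable $\log\Lambda_S$ is a sum of $\binom s2$ independent terms, with total mean $\binom s2D\le(1-\epsilon/2)(s-1)\log n$. Since $0\le p\log(p/q)\le D+p$, each term has second moment
\[p\log^2\frac pq+(1-p)\log^2\frac{1-q}{1-p}\le\frac{(D+p)^2}p+1.\]
This is $o(\log^2n)$, because $D\le2(\log n)/s$ and $s^2p\to\infty$. By Chebyshev's inequality, $P(\Lambda_S>y)\to0$.
\end{proof}

\end{document}
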